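# Observational RKHS-SHAP: Dimension-Free Robustness under Dependent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness theorem of RKHS-SHAP bounds the change of an Observational Shapley value through the norms of conditional mean embeddings. For the RBF kernel these norms are infinite even for Gaussian data. We replace them with elementary parameters of the data, and bound the changes of all $d$ Shapley functionals together. For Gaussian features the bound holds at every input, and depends neither on $d$ nor on the largest eigenvalue of the covariance. It extends to smooth, strongly log-concave features with at most a logarithmic loss. For bounded features observed with Gaussian noise, a dimension-free bound holds under *arbitrary* dependence, in mean square and with exponential tails. The Gaussian and noisy-feature constants are optimal up to absolute factors, and for noisy features no dimension-free worst-case bound exists. The main step is an inequality that controls the distance between two conditional mean embeddings by the Hellinger distance on a small random set of features.

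## 1 Introduction

A local explanation is hard to trust if a small change of the input alters it substantially. For kernel methods, Chau, Hu, Gonzalez and Sejdinovic [1] addressed this by representing each Shapley value as an element $\phi_{x,i}$ of the reproducing kernel Hilbert space (RKHS). Their main theorem [1, Theorem 6] has an Interventional half, which needs no assumption on the data, and an Observational half, which is our subject. For the RBF kernel with feature map $\psi$, the latter states that

$$\|\phi_{x+h,i}-\phi_{x,i}\|^2\le 4M_\Gamma\,\|\psi_{x+h}-\psi_x\|^2, \tag{1}$$

where $M_\Gamma$ is the largest squared norm of a conditional mean embedding over all coalitions.

This guarantee has three limitations. (1) The constant $M_\Gamma$ is infinite for basic distributions, including every nondegenerate Gaussian. (2) It is governed by the least stable coalition. Under strong dependence, that coalition can be worse than the Shapley values by a factor of order $d$. (3) It treats one feature at a time, so a bound for the whole explanation loses another factor $d$.

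We avoid all three by following a coalition as it grows at random. A perturbation can strongly affect the prediction of the missing features at some stages of this growth, but its total effect over all stages is limited. Our contributions are as follows.

**1.** We prove bounds of the form (1) for the sum over all features, with $M_\Gamma$ replaced by an explicit finite constant (Theorem 4). They hold at every input for Gaussian and smooth strongly log-concave data, and in mean square for noisy data with arbitrary dependence. They cover the Matérn kernels as well as the RBF kernel.

**2.** We give a mean-square bound for general product kernels and densities (Theorem 7), and an exponential tail bound for noisy data (Theorem 8).

**3.** We show that the Gaussian and noisy-feature constants have the optimal order, and that averaging over the input is unavoidable under arbitrary dependence (Theorem 9).

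Section 2 gives background and Section 3 the main theorem. Section 4 treats arbitrary dependence, Section 5 treats optimality, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background Materials

**Notation.** Let $D=\{1,\dots,d\}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for Hilbert space and operator norms. The features $X\in\mathbb R^d$ have law $P$ and density $p$. All marginal densities $p_S$ are assumed positive and finite everywhere. For disjoint $S,T\subseteq D$, the conditional law $P_{T|x_S}$ has density $p_{S\cup T}(x_S,\cdot)/p_S(x_S)$, so it is defined for every $x_S$.

Translation of a law by $h$ is denoted $\tau_h$. The squared Hellinger distance is $H^2(\rho,\rho')=\int(\sqrt\rho-\sqrt{\rho'})^2$, and it is at most $\mathrm{KL}(\rho\|\rho')$. A *$\theta$-random subset* contains each element independently with probability $\theta$.

### 2.1 The Shapley Value

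For a game $u$ on the subsets of $D$ with values in a Hilbert space, the Shapley value of player $i$ is

$$\phi_i(u)=\frac1d\sum_{S\subseteq D\setminus\{i\}}\binom{d-1}{|S|}^{-1}\big(u(S\cup i)-u(S)\big).$$

The Observational Shapley values of a model $f$ at $x$ are those of the game $S\mapsto\mathbb E[f(X)\mid X_S=x_S]$.

**Related work on robustness.** Khan et al. [2] bound the sensitivity of Shapley values when missing features are set to a baseline. The strongest result we know for input perturbations of Observational values is that of Lin, Covert and Lee [3, Theorem 1]. Suppose that $f$ is Lipschitz and bounded, and that every map $x_S\mapsto P_{S^c|x_S}$ is $M_{TV}$-Lipschitz in total variation. They show that the Shapley vector is then Lipschitz with constant

$$2\sqrt d\,\big(\mathrm{Lip}(f)+2\|f\|_\infty M_{TV}\big). \tag{2}$$

Like (1), this is a maximum over coalitions followed by a feature-by-feature estimate. Stability under changes of the model, which is a different question, is studied in [3, 4, 5].

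### 2.2 Kernel Methods

Let $k$ be a bounded continuous kernel with RKHS $\mathcal H_k$ and feature map $\psi$. The RBF kernel is $k_l(x,x')=\exp(-|x-x'|^2/2l^2)$. An *RBF mixture* is a kernel $\int k_l\,\lambda(dl)$, where $\lambda$ is a probability measure on $(0,\infty)$. The RBF, Matérn and rational quadratic kernels are examples. For an RBF mixture we put

$$L(h)=\|\psi_{x+h}-\psi_x\|^2=2-2k(0,h).$$

For the RBF kernel $L(h)\le |h|^2/l^2$, and $L(h)$ is the quantity called $L_\delta$ in [1].

**Definition 1.** The Observational value functional is $\nu_{x,S}=\mathbb E[\psi_X\mid X_S=x_S]$, and the Shapley functional is $\phi_{x,i}=\phi_i(S\mapsto\nu_{x,S})$, both as in [1]. The total displacement of the explanation is

$$\Delta(x,h)=\sum_{i=1}^d\|\phi_{x+h,i}-\phi_{x,i}\|^2 .$$

The $i$th Shapley value of $f\in\mathcal H_k$ is $\langle f,\phi_{x,i}\rangle$. The squared Euclidean change of the Shapley vector of $f$ is therefore at most $\|f\|^2\Delta(x,h)$.

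**Conditional mean embeddings.** For a product kernel $k=\prod_jk^{(j)}$, write $k_S=\prod_{j\in S}k^{(j)}$. Then $\nu_{x,S}=\psi_{x_S}\otimes\mu_{S^c|x_S}$, where $\mu_{S^c|x_S}$ is the mean embedding of $P_{S^c|x_S}$. The constant $M_\Gamma$ is the largest squared norm of the maps $x_S\mapsto\mu_{S^c|x_S}$ in the vector-valued RKHSs $\mathcal H_{k_S}\otimes\mathcal H_{k_{S^c}}$. It is known that for the RBF kernel such maps lie outside the RKHS when the variables are independent [6, 7].

## 3 Robustness of Observational RKHS-SHAP

We consider three classes of feature distributions.

* **(G) Gaussian.** $X$ is Gaussian with covariance $\Sigma$, where $\Sigma_{jj}\le v$ for all $j$ and $\Sigma^{-1}\preceq\beta I$.
* **(LC) Log-concave.** $p=e^{-V}$ with $V\in C^2$ and $\Sigma^{-1}\preceq\nabla^2V\preceq\beta I$, for a positive definite $\Sigma$ with $\Sigma_{jj}\le v$ for all $j$.
* **(N) Noisy.** $X=Y+\sigma G$, where $Y$ has any law on $[-R,R]^d$, $\sigma>0$, and $G\sim N(0,I)$ is independent of $Y$.

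All three allow strong dependence. For example, $\Sigma=I+\mathbf 1\mathbf 1^\top$ has $v=2$ and $\beta=1$, while its top eigenvalue is $d+1$. Class (N) contains the Gaussian kernel density estimate of every bounded data set. The bound (1) gives no information in any of these classes.

**Proposition 2 (The embedding norms are infinite).** *Let $k$ be an RBF kernel and $d\ge2$. If $P$ is in (G), (LC) or (N), then $x_S\mapsto\mu_{S^c|x_S}$ lies outside $\mathcal H_{k_S}\otimes\mathcal H_{k_{S^c}}$ for every nonempty proper subset $S$. In particular $M_\Gamma=\infty$.*

**Averaging over coalitions.** Give each feature an independent exponential clock of rate one, and let $S_r$ be the set of features whose clocks have rung by time $r$. Thus $S_r$ is a $(1-e^{-r})$-random subset of $D$. Put

$$w(r)=(e^r-1)^{-1/2},\qquad \mathcal N(u)^2=\sup_{s>0}\frac1s\int_0^s\mathbb E\|u(S_r)\|^2\,dr .$$

The next estimate follows from Owen's integral formula [8] and Bessel's inequality.

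**Proposition 3 (Averaging over coalitions).** *For every Hilbert-valued game $u$,*

$$\Big(\sum_i\|\phi_i(u)\|^2\Big)^{1/2}\le\int_0^\infty w(r)\big(\mathbb E\|u(S_r)\|^2\big)^{1/2}dr\le\pi\,\mathcal N(u).$$

The work lies in bounding $\mathcal N$ for the game $u_x(S)=\nu_{x+h,S}-\nu_{x,S}$ when some coalitions are very unstable.

**Theorem 4 (Bounding Observational Shapley functionals).** *Let $k$ be an RBF mixture, let $d\ge1$ and let $h\in\mathbb R^d$.*

*(a) If $P$ is in (G), then*
$$\sup_x\Delta(x,h)\le 64\,v\beta\,L(h).$$

*(b) If $P$ is in (LC), then*
$$\sup_x\Delta(x,h)\le16\big(1+\beta\min\{\|\Sigma\|,\,2v\log(d+1)\}\big)L(h).$$

*(c) If $P$ is in (N), then*
$$\mathbb E\,\Delta(X,h)\le1120\,(1+R^2/\sigma^2)\,L(h).$$

To compare with earlier bounds, take the RBF kernel with $l^2=d$, which is the order given by the median heuristic for standardised features. Take $\|f\|\le1$, and move every coordinate by $\sqrt\delta$, as allowed in [1]. Let the data be Gaussian with $v$ and $\beta$ fixed.

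The bound (1) is infinite. A single pair of features with a fixed nonzero correlation keeps $M_{TV}$ bounded away from zero. With $\mathrm{Lip}(f)\le 1/l$ and $\|f\|_\infty\le1$, the bound that (2) gives on the squared change of the Shapley vector is then of order $d^2\delta$. Theorem 4(a) gives $64v\beta\delta$.

## 4 Robustness under arbitrary dependence

Theorem 4(c) is a special case of a result for general product kernels. Two parameters enter. One measures the smoothness of the data, and the other measures how much a single feature can change the kernel.

**Definition 5.** The *shift information* of $P$ is $\mathcal I=\sup_{h\ne0}2\,\mathrm{KL}(P\|\tau_hP)/|h|^2$.

Let $k=\prod_jk^{(j)}$ with $|k^{(j)}|\le1$. A number $\varepsilon\in(0,1]$ is *admissible* if

$$\mathbb E\big[(1-k^{(j)}(U,U'))^2\big]\le2\varepsilon\,\mathbb E\big[1-k^{(j)}(U,U')\big]$$

for all $j$, all $A\subseteq D\setminus\{j\}$ and all $z,z'\in\mathbb R^A$, where $U\sim P_{j|z}$ and $U'\sim P_{j|z'}$ are independent.

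The value $\varepsilon=1$ is always admissible. For class (N) and the RBF kernel, we show in Appendix A.8 that

$$\mathcal I\le\sigma^{-2}\quad\text{and}\quad\varepsilon=\min\Big\{\frac12,\frac{R^2+3\sigma^2}{l^2}\Big\}\text{ is admissible.} \tag{3}$$

**Proposition 6 (Localising conditional mean embeddings).** *Let $\varepsilon$ be admissible, and let $T$ be an $\varepsilon$-random subset of $S^c$. For all $x,x'$,*

$$\|\mu_{S^c|x_S}-\mu_{S^c|x'_S}\|^2\le4\,\mathbb E_T\,H^2\big(P_{T|x_S},P_{T|x'_S}\big).$$

When $l^2$ is of order $d$, the set $T$ has bounded expected size. It is therefore enough to compare predictions of a few random features, whatever the dependence among the others.

These prediction errors telescope as the coalition grows, by the chain rule for relative entropy. Telescoping over random conditioning sets is the idea behind the pinning lemma of Montanari [9] and Raghavendra and Tan [10]. Proposition 6 is what allows us to apply it to the embedding of all missing features at once.

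**Theorem 7 (General product kernels).** *Let $k$, $\mathcal I<\infty$ and an admissible $\varepsilon$ be as in Definition 5. Put $L^*(h)=\sup_{x,S}\|\psi_{x_S+h_S}-\psi_{x_S}\|^2$. Then*

$$\mathbb E\,\Delta(X,h)\le\pi^2\Big(\sqrt{L^*(h)}+\sqrt{18\,\varepsilon\,\mathcal I}\;|h|\Big)^2 .$$

For noisy data, the inputs at which the bound fails are exponentially rare.

**Theorem 8 (Exponential tails).** *There is an absolute constant $C$ with the following property. Let $k$ be an RBF kernel, let $P$ be in (N), and take $\varepsilon$ from (3). For every $h$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\Delta(X,h)\le C\big[(1+R^2/\sigma^2)L(h)+t\,\varepsilon\log(1/\varepsilon)\big].$$

Take $l^2=d$ and $|h|^2=d\delta$, with $R,\sigma,\delta$ fixed. The bound of Theorem 4(c) then holds pointwise, up to an absolute factor, outside a set of probability $\exp(-\Omega(d/\log d))$. By a union bound, the perturbation may also be chosen after seeing $X$, from a fixed list of $n$ candidates, if $t$ is replaced by $t+\log n$ in the bound.

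## 5 Optimality

**Theorem 9 (Lower bounds).** *Let $k=k_l$, and let $e_j$ be the coordinate vectors. There is an absolute constant $c>0$ such that the following hold. In each part, the inequalities hold for all sufficiently large $l$.*

*(i) For all $d\ge2$, all $R,\sigma>0$ and all $h\neq0$ with $\max_j|h_j|\le\sigma$, some $P$ in (N) has*
$$\mathbb E\Delta(X,h)\ge c(1+R^2/\sigma^2)L(h).$$

*(ii) For all $d\ge3$, there are laws in (G), with $v\beta$ arbitrarily large, for which $\Delta(0,e_1)\ge c\,v\beta\,L(e_1)$.*

*(iii) For every $A>0$, there are a dimension $d$ and a law in (N) with $R=\sigma=1$ for which*
$$\Delta(0,e_1)\ge A\,L(e_1)\quad\text{and}\quad\mathbb E\max_j\Delta(X,e_j)\ge A\,L(e_1).$$

*(iv) For $P=N(0,I+\mathbf 1\mathbf 1^\top)$, we have $\|\nu_{e_1,\{1\}}-\nu_{0,\{1\}}\|^2\ge\frac d4L(e_1)$.*

Parts (i) and (ii) show that the constants in Theorem 4(c) and 4(a) have the best possible order among constants valid for all lengthscales. Part (iii) shows that the form of Theorem 4(c) is forced. No dimension-free constant survives a supremum over inputs, or a supremum over directions inside the expectation. Part (iv) shows that bounding each coalition by the worst one, as in [1] and [3], cannot give Theorem 4(a).

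## 6 Conclusion, limitations, and future directions

Observational RKHS-SHAP is about as stable as the feature map itself, even when the features are strongly dependent and every conditional mean embedding lies outside the vector-valued RKHS. The price of dependence is a signal-to-noise ratio, $v\beta$ or $1+R^2/\sigma^2$, and this price is necessary.

Our hypotheses replace the assumption $M_\Gamma<\infty$ and are not consequences of it. Like [1, Theorem 6], the results concern exact conditional expectations. They apply to a kernel density estimate, with inputs drawn from that estimate, but we have not analysed the ridge estimator of the embeddings. We do not know whether the logarithms in Theorems 4(b) and 8 are needed.

## Appendix A. Proofs

Throughout, $u_x(S)=\nu_{x+h,S}-\nu_{x,S}$, so that $\Delta(x,h)=\sum_i\|\phi_i(u_x)\|^2$. We use two classical inequalities.

* **Brascamp–Lieb** [11]. Under a probability density $e^{-W}$ with $W\in C^2$ and $\nabla^2W\succ0$, every square-integrable $g\in C^1$ satisfies $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2W)^{-1}\nabla g]$.
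* **Golden–Thompson.** For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$.

In class (LC), write $\Sigma_{|S}=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$, and let $V_{AB}$ denote the blocks of $\nabla^2V$. The potential of $P_{S^c|x_S}$ has Hessian

$$V_{S^cS^c}\succeq(\Sigma^{-1})_{S^cS^c}=\Sigma_{|S}^{-1}. \tag{4}$$

### A.1 Proof of Proposition 2

An element of $\mathcal H_{k_S}\otimes\mathcal H_{k_{S^c}}$ is a map $z\mapsto A\psi_z$ with $A$ Hilbert–Schmidt. As $|z|\to\infty$, the unit vectors $\psi_z$ tend weakly to zero, because $k_S(z,z')\to0$ for each $z'$. Since $A$ is compact, $\|A\psi_z\|\to0$.

On the other hand, let $U,U'\sim P_{S^c|z}$ be independent. Jensen's inequality gives

$$\|\mu_{S^c|z}\|^2=\mathbb E\,e^{-|U-U'|^2/2l^2}\ge\exp\big(-\operatorname{tr}\operatorname{Cov}(U)/l^2\big).$$

In class (LC), which contains (G), the trace is at most $\operatorname{tr}\Sigma_{|S}\le dv$ by (4) and Brascamp–Lieb. In class (N) it is at most $d(R^2+\sigma^2)$. So $\|\mu_{S^c|z}\|$ is bounded away from zero, and $\mu_{S^c|z}\ne A\psi_z$ for all large $|z|$. ∎

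### A.2 Proof of Proposition 3

Let $\mathbb E_\theta$ denote expectation over a $\theta$-random $S\subseteq D$. The beta integral gives Owen's formula

$$\phi_i(u)=\int_0^1\mathbb E_\theta[u(S\cup i)-u(S\setminus i)]\,d\theta=\int_0^1\frac{\mathbb E_\theta[\chi_i\,u(S)]}{\sqrt{\theta(1-\theta)}}\,d\theta,\qquad\chi_i=\frac{1_{i\in S}-\theta}{\sqrt{\theta(1-\theta)}}.$$

The $\chi_i$ are orthonormal, so $\sum_i\|\mathbb E_\theta[\chi_iu(S)]\|^2\le\mathbb E_\theta\|u(S)\|^2$. The substitution $\theta=1-e^{-r}$ turns $d\theta/\sqrt{\theta(1-\theta)}$ into $w(r)\,dr$. Minkowski's inequality now gives the first claim. The substitution also shows that $\int_0^\infty w=\pi$.

Put $g(r)=\mathbb E\|u(S_r)\|^2$. Since $w$ decreases to zero,

$$\int_0^\infty wg=\int_0^\infty(-w'(s))\int_0^sg(r)\,dr\,ds\le\mathcal N(u)^2\int_0^\infty(-w'(s))\,s\,ds=\pi\mathcal N(u)^2 .$$

The second claim follows from $(\int w\sqrt g)^2\le\pi\int wg$. ∎

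### A.3 Reduction of Theorem 4 to Lipschitz bounds

It suffices to prove, for each RBF kernel $k_l$, that

$$\Delta\le\pi^2M|h|^2/l^2, \tag{5}$$

with a constant $M\ge1$ independent of $l$. Here $\Delta$ means $\Delta(x,h)$ in parts (a) and (b), and $\mathbb E\Delta(X,h)$ in part (c). We claim that (5) implies $\Delta\le16ML(h)$ for every RBF mixture.

For $k_l$, the value functionals have norm at most one and nonnegative inner products. Hence $\|u_x(S)\|^2\le2$, and Proposition 3 gives

$$\Delta(x,h)\le2\pi^2. \tag{6}$$

Put $y=|h|^2/2l^2$. Since $1-e^{-y}\ge(1-e^{-1})\min\{1,y\}$, the bounds (5) and (6) give $\Delta\le2\pi^2M\min\{1,y\}\le16ML(h)$.

Finally, $\phi_{x+h,i}-\phi_{x,i}=\int\psi_z\,d\rho_i(z)$ for a finite signed measure $\rho_i$ that does not depend on $k$. So $\Delta(x,h)=\sum_i\iint k\,d\rho_i\,d\rho_i$ is linear in $k$, as is $L(h)$. Integrating over $\lambda(dl)$ proves the claim.

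### A.4 Proof of Theorem 4(a)

Replacing $x_S$ by $x_S+h_S$ translates the conditional law of the full vector $X$ by $\hat h^S=\Sigma_{DS}\Sigma_{SS}^{-1}h_S$, with $\hat h^\varnothing=0$. Since $\|\psi_z-\psi_{z'}\|\le|z-z'|/l$,

$$\|u_x(S)\|\le|\hat h^S|/l\le\big(|h|+|h-\hat h^S|\big)/l .$$

Let $F(S)=h_S^\top\Sigma_{SS}^{-1}h_S$, with $F(\varnothing)=0$. From $\Sigma\succeq\beta^{-1}I$ we get $F(S)\le\beta|h_S|^2$ and $v\beta\ge1$. For $j\notin S$, block inversion gives

$$F(S\cup j)-F(S)=\frac{(h_j-\hat h^S_j)^2}{\operatorname{Var}(X_j\mid X_S)}\ge\frac{(h_j-\hat h_j^S)^2}{v}.$$

For $j\in S$ we have $h_j=\hat h^S_j$. Each missing feature joins $S_r$ at rate one, so

$$\frac d{dr}\mathbb EF(S_r)=\mathbb E\sum_{j\notin S_r}\big(F(S_r\cup j)-F(S_r)\big)\ge\frac1v\,\mathbb E|h-\hat h^{S_r}|^2 .$$

Hence $\int_0^s\mathbb E|h-\hat h^{S_r}|^2dr\le v\,\mathbb EF(S_s)\le v\beta s|h|^2$. Minkowski's inequality gives $\mathcal N(u_x)\le(1+\sqrt{v\beta})|h|/l$. By Proposition 3, (5) holds with $M=4v\beta$. ∎

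### A.5 Proof of Theorem 4(b)

Put $\Lambda(S)=\|\Sigma_{|S}\|$ for $S\ne D$, and $\Lambda(D)=0$.

**One coalition.** We first show that

$$\|u_x(S)\|^2\le(1+\beta\Lambda(S))\,|h_S|^2/l^2. \tag{7}$$

This is immediate for $S=\varnothing$ and $S=D$. Otherwise fix $f$ with $\|f\|\le1$. Then $f$ is smooth, $|f|\le1$ and $|\nabla f|\le1/l$. With $\xi=h_S\cdot\nabla_SV$,

$$\frac d{dt}\langle f,\nu_{x+th,S}\rangle=\mathbb E[h_S\cdot\nabla_Sf]-\operatorname{Cov}(f,\xi),$$

where the moments are conditional on $X_S=x_S+th_S$. Differentiation under the integral is valid because $e^{-V}$ has Gaussian decay and $\nabla V$ grows at most linearly.

By (4) and Brascamp–Lieb,

$$\operatorname{Var}f\le\Lambda(S)\,\mathbb E|\nabla_{S^c}f|^2,\qquad\operatorname{Var}\xi\le\mathbb E\big[h_S^\top V_{SS^c}V_{S^cS^c}^{-1}V_{S^cS}h_S\big]\le\mathbb E[h_S^\top V_{SS}h_S]\le\beta|h_S|^2 .$$

The middle step for $\xi$ uses positivity of a Schur complement of $\nabla^2V$. By Cauchy–Schwarz, the derivative has absolute value at most

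$$|h_S|\Big(\sqrt{\mathbb E|\nabla_Sf|^2}+\sqrt{\beta\Lambda(S)\,\mathbb E|\nabla_{S^c}f|^2}\Big)\le\sqrt{1+\beta\Lambda(S)}\;|h_S|/l .$$

Integrating over $t\in[0,1]$ and taking the supremum over $f$ proves (7).

**A random coalition.** Next we show that

$$\theta\,\mathbb E_\theta\Lambda(S)\le2v\log(d+1). \tag{8}$$

Estimates of this kind are familiar from column sampling [12]. We give a proof by the method of Ahlswede and Winter [13].

Write $\Sigma$ as the Gram matrix of $b_1,\dots,b_d\in\mathbb R^d$. Then $\Sigma_{|S}$ is the Gram matrix of the projections of the $b_j$, $j\notin S$, onto $\{b_i:i\in S\}^\perp$. Thus for $S\neq D$,

$$\Lambda(S)=\max\Big\{\sum_j\langle b_j,y\rangle^2:\ |y|=1,\ y\perp b_i\text{ for all }i\in S\Big\}.$$

In particular, $\Lambda$ is nonincreasing in $S$ and is at most $\|\Sigma\|$.

Let $c_0=1-e^{-1}$ and $Z_j=(c_0\theta-1_{j\in S})\,b_jb_j^\top/v$. These matrices are independent. With $s=|b_j|^2/v\le1$, the eigenvalues of $\mathbb Ee^{Z_j}$ all equal $1$, except for one that equals

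$$e^{c_0\theta s}\big(1-\theta(1-e^{-s})\big)\le e^{c_0\theta s}(1-c_0\theta s)\le1 .$$

Applying Golden–Thompson to one summand at a time gives $\mathbb E\operatorname{tr}\exp(\sum_jZ_j)\le d$. For $S\ne D$, the maximiser $y$ above satisfies $y^\top(\sum_jZ_j)y=c_0\theta\Lambda(S)/v$. Therefore $\mathbb E_\theta\, e^{c_0\theta\Lambda(S)/v}\le d+1$, and Jensen's inequality gives (8).

**Conclusion.** By monotonicity, $\mathbb E_\theta[1_{j\in S}\Lambda(S)]=\theta\,\mathbb E_\theta\Lambda(S\cup j)\le\theta\,\mathbb E_\theta\Lambda(S)$. So (7) gives

$$\mathbb E_\theta\|u_x(S)\|^2\le\big(1+\beta\theta\,\mathbb E_\theta\Lambda(S)\big)|h|^2/l^2$$

for every $\theta$. By (8) and Proposition 3, (5) holds with $M=1+\beta\min\{\|\Sigma\|,2v\log(d+1)\}$. ∎

### A.6 Proof of Proposition 6

Put $g_j=1-(1-k^{(j)})/\varepsilon$ and $g_T=\prod_{j\in T}g_j$. These functions need not be positive definite. Since $k^{(j)}=(1-\varepsilon)+\varepsilon g_j$, expanding the product gives $k_{S^c}=\mathbb E_T\,g_T$. Let $\rho,\rho'$ be the densities of $P_{T|x_S}$ and $P_{T|x'_S}$. Then

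$$\|\mu_{S^c|x_S}-\mu_{S^c|x'_S}\|^2=\mathbb E_T\iint g_T(z,z')\,(\rho-\rho')(z)\,(\rho-\rho')(z')\,dz\,dz', \tag{9}$$

and the term $T=\varnothing$ vanishes.

On expanding the square, admissibility says exactly that $\mathbb E\,g_j(U,U')^2\le1$ for every pair $U,U'$ in Definition 5. Let $Z,Z'$ be independent, each with density $\rho$ or $\rho'$. Given all their coordinates other than $j$, the pair $(Z_j,Z_j')$ is such a pair, with $A=(S\cup T)\setminus\{j\}$. Integrating out the coordinates one at a time gives $\mathbb E\,g_T(Z,Z')^2\le1$.

Averaging over the four choices of densities, we obtain $\iint g_T^2\,\bar\rho(z)\bar\rho(z')\le1$ for $\bar\rho=(\rho+\rho')/2$. By Cauchy–Schwarz in $L^2(\bar\rho\otimes\bar\rho)$, the double integral in (9) is at most

$$\int\frac{(\rho-\rho')^2}{\bar\rho}=\int(\sqrt\rho-\sqrt{\rho'})^2\,\frac{(\sqrt\rho+\sqrt{\rho'})^2}{\bar\rho}\le4H^2(\rho,\rho').\qquad∎$$

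### A.7 Proof of Theorem 7

Let $Q=\tau_{-h}P$, with density $q(x)=p(x+h)$, and put $B=\mathcal I|h|^2/2$. All feature maps and mean embeddings have norm at most one, so

$$\|u_x(S)\|\le\sqrt{L^*(h)}+\|\mu_{S^c|x_S+h_S}-\mu_{S^c|x_S}\| .$$

We have $P_{T|x_S+h_S}=\tau_{h_T}Q_{T|x_S}$. Since $H$ is a translation-invariant metric,

$$H(P_{T|x_S},P_{T|x_S+h_S})\le H(P_{T|x_S},\tau_{h_T}P_{T|x_S})+H(P_{T|x_S},Q_{T|x_S}).$$

Take $S=S_r$, and let $T$ be an $\varepsilon$-random subset of $S^c$. Define

$$b(x,r)=\mathbb E_{S,T}H^2(P_{T|x_S},\tau_{h_T}P_{T|x_S}),\qquad a(x,r)=\mathbb E_{S,T}H^2(P_{T|x_S},Q_{T|x_S}).$$

Proposition 6 and Minkowski's inequality give

$$\big(\mathbb E\|u_x(S_r)\|^2\big)^{1/2}\le\sqrt{L^*(h)}+2\sqrt{b(x,r)}+2\sqrt{a(x,r)}. \tag{10}$$

**The term $b$.** Translating only the coordinates in $T$ leaves the $S$-marginal unchanged. By the chain rule and data processing,

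$$\mathbb E_X\mathrm{KL}(P_{T|X_S}\|\tau_{h_T}P_{T|X_S})=\mathrm{KL}(P_{S\cup T}\|\tau_{(0,h_T)}P_{S\cup T})\le\mathcal I|h_T|^2/2 .$$

Hence $\mathbb E\,b(X,r)\le\varepsilon B$.

**The term $a$.** Let $K(S)=\mathrm{KL}(P_S\|Q_S)$. The law $Q_S$ is also the $S$-marginal of $P$ translated by $-(h_S,0)$, so $0\le K(S)\le\mathcal I|h_S|^2/2$. The chain rule gives

$$\mathbb E\,a(X,r)\le\mathbb E[K(S\cup T)-K(S)].$$

We claim that for all $s>0$,

$$\int_0^s\mathbb E\,a(X,r)\,dr\le4\varepsilon Bs. \tag{11}$$

If $\varepsilon>1/2$, this follows from $K\le B$. Otherwise put $\eta=-\log(1-\varepsilon)\le2\varepsilon$. The pair $(S,S\cup T)$ then has the law of $(S_r,S_{r+\eta})$. The function $\kappa(r)=\mathbb EK(S_r)$ satisfies $0\le\kappa(r)\le Br$, so

$$\int_0^s\big(\kappa(r+\eta)-\kappa(r)\big)dr\le\int_{\max\{s,\eta\}}^{s+\eta}\kappa(r)\,dr\le B\min\{s,\eta\}(s+\eta)\le2B\eta s .$$

This proves (11).

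**Conclusion.** Regard $u(S):x\mapsto u_x(S)$ as a game with values in $L^2(P;\mathcal H_k)$. By (10), the two estimates above and Minkowski's inequality, $\mathcal N(u)\le\sqrt{L^*(h)}+6\sqrt{\varepsilon B}$. Since $36B=18\,\mathcal I|h|^2$, Proposition 3 completes the proof. ∎

### A.8 Proof of Theorem 4(c)

We first verify (3). The law $P$ is a mixture of the laws $N(y,\sigma^2I)$. Joint convexity of relative entropy therefore gives $\mathcal I\le\sigma^{-2}$. The value $\varepsilon=1/2$ is admissible because $0\le1-k^{(j)}\le1$.

Conditioning on other features does not change the law of $G_j$, or its independence from $Y_j$. So in Definition 5,

$$W:=U-U'=W_0+\sqrt2\,\sigma G_0,$$

where $|W_0|\le2R$ and $G_0$ is an independent standard normal variable. We have

$$\mathbb E[W^4\mid W_0]=W_0^4+12\sigma^2W_0^2+12\sigma^4\le(W_0^2+10\sigma^2)(W_0^2+2\sigma^2),$$

and hence $\mathbb EW^4\le(4R^2+10\sigma^2)\,\mathbb EW^2$.

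Let $\zeta=W^2/2l^2$, so that $1-k^{(j)}(U,U')=1-e^{-\zeta}$. The function $(1-e^{-\zeta})/\zeta$ is decreasing. Its covariance with $\zeta$ is therefore nonpositive under the law reweighted by $\zeta/\mathbb E\zeta$. This gives the second inequality in

$$\mathbb E(1-e^{-\zeta})^2\le\mathbb E[\zeta(1-e^{-\zeta})]\le\frac{\mathbb E\zeta^2}{\mathbb E\zeta}\,\mathbb E(1-e^{-\zeta})\le\frac{2R^2+5\sigma^2}{l^2}\,\mathbb E(1-e^{-\zeta}).$$

This proves (3).

Since $L^*(h)=L(h)\le|h|^2/l^2$, Theorem 7 gives (5) with

$$M=\Big(1+\sqrt{18(3+R^2/\sigma^2)}\Big)^2\le(1+\sqrt{54})^2(1+R^2/\sigma^2)\le70(1+R^2/\sigma^2).\qquad∎$$

### A.9 Proof of Theorem 8

Keep the notation of A.7, but now put $B=|h|^2/2\sigma^2$. Since $\varepsilon\le1/2$, we have $\eta\le e^\eta-1\le2\varepsilon$. Each $P_{T|x_S}$ is a mixture of Gaussians with covariance $\sigma^2I$, so $b(x,r)\le\varepsilon B$ for every $x$. By (10) and the first inequality of Proposition 3,

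$$\sqrt{\Delta(x,h)}\le\pi\sqrt{L(h)}+2\pi\sqrt{\varepsilon B}+2\int_0^\infty w(r)\sqrt{a(x,r)}\,dr. \tag{12}$$

**An exponential moment.** We use the Hellinger supermartingale from sequence prediction [14, 15]. Fix sets $A_0\subseteq\dots\subseteq A_n$. Let $H_m$ be the Hellinger distance between the laws of the coordinates $A_{m+1}\setminus A_m$ under $P$ and under $Q$, both conditioned on the value $X_{A_m}$. Put $\ell_m=(q_{A_m}/p_{A_m})^{1/2}(X_{A_m})$. Then $\mathbb E\ell_0\le1$, and

$$\mathbb E[\ell_{m+1}\mid X_{A_m}]=\ell_m(1-H_m^2/2)\le\ell_m\,e^{-H_m^2/2}.$$

Hence $\mathbb E[\ell_n\exp(\frac12\sum_{m<n}H_m^2)]\le1$. By joint convexity of $(p,q)\mapsto p^2/q$,

$$\mathbb E\,\ell_n^{-1}\le\Big(\int p_{A_n}^2/q_{A_n}\Big)^{1/2}\le e^{|h_{A_n}|^2/2\sigma^2}.$$

Cauchy–Schwarz combines these two bounds into

$$\mathbb E\exp\Big(\frac14\sum_{m<n}H_m^2-\frac{|h_{A_n}|^2}{4\sigma^2}\Big)\le1 .$$

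Now take $A_m=S_{s+m\eta}$, with $0<s\le\eta$ and $n\ge1$. Then $\mathbb E|h_{A_n}|^2/\sigma^2\le2B(s+n\eta)\le4Bn\eta$. Jensen's inequality over the clocks shows that

$$Z_{s,n}:=\sum_{m<n}\big(a(X,s+m\eta)-4B\eta\big)\quad\text{satisfies}\quad\mathbb E\,e^{Z_{s,n}/4}\le1. \tag{13}$$

**Choosing a weight.** Put $\gamma=2+\log(1/\varepsilon)$ and

$$\omega(r)=\frac{w(r)}{1+\min\{w(r),w(\eta)\}/\gamma}.$$

This is an increasing function of $w(r)$, so it decreases in $r$, and $\omega\le w$. Using $w(r)\le r^{-1/2}$ and $\int_\eta^\infty w^2=\log(1/\varepsilon)$, we get

$$\int_0^\infty\frac{w^2}\omega=\pi+\frac1\gamma\Big(w(\eta)\int_0^\eta w+\int_\eta^\infty w^2\Big)\le\pi+1,\qquad J:=\int_0^\eta\omega\le\frac{2\gamma\sqrt\eta}{w(\eta)}\le4\gamma\varepsilon .$$

Summation by parts, which converges absolutely because $a\le2$, gives

$$\int_0^\infty\omega(r)\big(a(X,r)-4B\eta\big)dr=\int_0^\eta\sum_{n\ge1}\big[\omega(s+(n-1)\eta)-\omega(s+n\eta)\big]Z_{s,n}\,ds .$$

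The weights on the right are nonnegative and have total mass $J$. By (13) and the inequalities of Jensen and Markov, this quantity is at most $4Jt$ with probability at least $1-e^{-t}$. On that event,

$$\Big(\int w\sqrt a\Big)^2\le\int\frac{w^2}\omega\cdot\int\omega a\le(\pi+1)\big(8\pi\varepsilon B+16\gamma\varepsilon t\big).$$

Insert this into (12), and use $\gamma\le4\log(1/\varepsilon)$. For an absolute constant $C'$,

$$\Delta(X,h)\le C'\big[(1+R^2/\sigma^2)|h|^2/l^2+t\varepsilon\log(1/\varepsilon)\big].$$

As in A.3, the bound (6) lets us replace $|h|^2/l^2$ by $L(h)$ at the cost of an absolute factor. ∎

### A.10 Proof of Theorem 9

The functions $f_j(z)=z_je^{-|z|^2/2l^2}/l$ are orthonormal in $\mathcal H_{k_l}$, since they equal $l\,\partial_{y_j}\psi_y$ at $y=0$. By dominated convergence, $l\langle f_j,\nu_{x,S}\rangle\to\mathbb E[X_j\mid X_S=x_S]$ as $l\to\infty$. Also $l^2L(h)\to|h|^2$.

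Let $\Phi_{ij}(x)$ be the Shapley value of player $i$ in the game $S\mapsto\mathbb E[X_j\mid X_S=x_S]$. Bessel's inequality gives

$$\liminf_{l\to\infty}\frac{\Delta(x,h)}{L(h)}\ge\frac1{|h|^2}\sum_{i,j}\big(\Phi_{ij}(x+h)-\Phi_{ij}(x)\big)^2. \tag{14}$$

Fatou's lemma transfers (14) to expectations. If the features split into independent blocks, those outside the block of $j$ are null players in this game, and they do not affect the other Shapley values.

**(i)** If $R\le\sigma$, take $Y=0$. Then $\Phi_{jj}(x)=x_j$, and the right side of (14) is at least $1\ge\frac12(1+R^2/\sigma^2)$.

If $R>\sigma$, select the $\lfloor d/2\rfloor$ indices $i$ with the largest $|h_i|$. They carry at least a third of $|h|^2$. Give each a distinct partner $i'$ among the other indices. Put $Y_i=\sigma\xi_i$ and $Y_{i'}=R\xi_i$, with independent uniform signs $\xi_i$, and set any remaining coordinate of $Y$ to zero. Then

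$$\Phi_{ii'}(x)=\tfrac R2\tanh(x_i/\sigma).$$

The event $|X_i|\le\sigma$ has probability above $0.4$. On it,

$$|\Phi_{ii'}(X+h)-\Phi_{ii'}(X)|\ge\frac{R|h_i|}{2\sigma\cosh^22}.$$

Squaring and summing over the selected indices proves (i).

**(ii)** Let $0<s\le1$ and $G\sim N(0,I)$. Put $X_1=G_1$, $X_2=G_1+sG_2$, $X_3=G_2+G_3$, and $X_j=G_j$ for $j>3$. We may take $v=2$. The first $3\times3$ block of $\Sigma^{-1}$ has trace $2+4/s^2$, so we may take $\beta=6/s^2$.

In the game for $X_3$, player 1 makes a nonzero contribution only when the coalition contains 2 and not 3. Hence

$$\Phi_{13}(x)=\frac16\Big(\frac{x_2-x_1}s-\frac{sx_2}{1+s^2}\Big).$$

For $h=e_1$, the right side of (14) is at least $1/(36s^2)=v\beta/432$.

**(iii)** In dimension $m\ge2$, take $Y=\xi\mathbf 1$ for a uniform sign $\xi$. For $j\notin S$ we have $\mathbb E[X_j\mid X_S=x_S]=\tanh(\sum_{i\in S}x_i)$. For $j\ne1$ this gives $\Phi_{1j}(0)=0$ and $\Phi_{1j}(e_1)=\frac12\tanh1$. Since $\frac14\tanh^21>\frac17$, the continuous function

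$$x\mapsto\sum_j\big(\Phi_{1j}(x+e_1)-\Phi_{1j}(x)\big)^2$$

exceeds $(m-1)/7$ on a neighbourhood $O$ of the origin.

Take $n$ independent copies of this block, so that $d=nm$. Choose $n$ so large that, with probability at least $1/2$, some block of $X$ lies in $O$. On that event, apply (14) to the first coordinate vector of such a block. The lower limits of $\Delta(0,e_1)/L(e_1)$ and of $\mathbb E\max_j\Delta(X,e_j)/L(e_1)$ are then both at least $(m-1)/14$. It remains to choose $m>14A+1$.

**(iv)** Changing $x_1$ from $0$ to $1$ changes $\mathbb E[X\mid X_1=x_1]$ by $(1,\frac12,\dots,\frac12)$. The argument for (14), applied to this single coalition, gives

$$\liminf_{l\to\infty}\frac{\|\nu_{e_1,\{1\}}-\nu_{0,\{1\}}\|^2}{L(e_1)}\ge1+\frac{d-1}4>\frac d4.\qquad∎$$
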